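\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\Supp{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{A classification of the copositive matrices\\ with circulant zero support set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n\geq5$ and consider the exceptional copositive $n\times n$ matrices which have $n$ zeros supported on the complements of the edges of an $n$-cycle. Hildebrand divided them into a minimal and a non-minimal type. He proved extremality for the non-minimal type and, under a condition on Floquet multipliers, for the minimal type in odd order. We determine all matrices of both types, for every $n$, by an explicit formula for their inverses. We show that the condition on the multipliers is unnecessary, and that the cyclic pattern need not be assumed, since any $n$ distinct zero supports of cardinality $n-2$ of an exceptional matrix form such a pattern. For the non-minimal type the minimal zeros are the columns of the inverse, and their supports are the cyclic intervals of length $n-3$. The two types form manifolds diffeomorphic to $\R^{n(n-1)/2}$ and $\R^{n(n-3)/2}$, and we find all exceptional extremal matrices on their boundaries. This answers the four questions posed by Hildebrand. We also prove his conjecture on polynomials with positive coefficients.
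\end{abstract}

\section{Introduction}

A matrix $A$ in the space $\cS^n$ of real symmetric $n\times n$ matrices is {\it copositive} if the form $x^TAx$ is nonnegative on $\R_+^n$. The cone $\cC^n$ of these matrices contains the positive semi-definite cone $\cS_+^n$ and the cone $\cN^n$ of symmetric matrices with nonnegative entries. The elements of $\cC^n\setminus(\cS_+^n+\cN^n)$ are called {\it exceptional}. There are none for $n\leq4$ \cite{Diananda}. The exceptional extreme rays of $\cC^n$ are known for $n=5$ \cite{Hil12} and $n=6$ \cite{AHD}, and for no larger order.

Both classifications proceed through zeros, a tool going back to Baumert \cite{Baumert}. A {\it zero} of $A\in\cC^n$ is a vector $u\in\R_+^n\setminus\{0\}$ with $u^TAu=0$, and its {\it support} is $\Supp u=\{i\mid u_i>0\}$. A zero is {\it minimal} if no zero has a strictly smaller support. Up to permutation and diagonal scaling, the exceptional extremal matrices of order 5 are the Horn matrix $H$ \cite{HallNewman} and the members of a five-parameter family $T(\theta)$ \cite{Hil12}. All of them have five zeros supported on the complements of the edges of a 5-cycle.

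Hildebrand \cite{Hil17} studied the exceptional matrices of arbitrary order $n\geq5$ which have zeros $u^1,\dots,u^n$ supported on the complements of the edges of the cycle $C_n$. Such a matrix has {\it minimal circulant zero support set} if all its zeros are multiples of the $u^j$, and {\it non-minimal circulant zero support set} otherwise. We denote the two classes by $\cT^n$ and $\cH^n$, after their prototypes $T(\theta)$ and $H$. With ${\bf u}=\{u^1,\dots,u^n\}$ he associated a periodic linear recurrence, and from it he obtained a semi-definite description of the face
\[ F_{\bf u}=\{X\in\cC^n\mid (u^j)^TXu^j=0,\ j=1,\dots,n\}. \]
His structure theorem \cite[Theorem 5.12]{Hil17} asserts that the matrices in $\cH^n$ are extremal, that those in $\cT^n$ are not extremal for even $n$, and that they are extremal for odd $n$ provided $-1$ is not a Floquet multiplier of the recurrence. He also showed that $\cT^n$ and $\cH^n$ are submanifolds of $\cS^n$ of codimension $n$ and $2n$, and he gave explicit formulas for $\cH^6$ and for circulant matrices.

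Four questions are left open in \cite[Section 9]{Hil17}. The first is whether $\cT^n$ contains non-extremal matrices for odd $n$. The second is whether the minimal zeros of a matrix in $\cH^n$ can have supports other than the cyclic intervals of length $n-3$. The third asks for the types of extremal matrices on the boundaries of the two manifolds, and the fourth for their global topology. We know of no answer to any of them for general $n$. The closest later result in arbitrary order seems to be that of Kostyukova and Tchemisova \cite{KT}, who prove that one of Hildebrand's circulant matrices in $\cT^n$, $n$ odd, is exposed, and use it to construct maximal faces of the completely positive cone.

In this paper we classify $\cT^n$ and $\cH^n$ for all $n\geq5$. We work with the inverse matrix instead of the recurrence. The model case is
\[ H=\left(\begin{array}{rrrrr}1&-1&1&1&-1\\-1&1&-1&1&1\\1&-1&1&-1&1\\1&1&-1&1&-1\\-1&1&1&-1&1\end{array}\right),\qquad
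H^{-1}=\frac12\begin{pmatrix}0&0&1&1&0\\0&0&0&1&1\\1&0&0&0&1\\1&1&0&0&0\\0&1&1&0&0\end{pmatrix}. \]
We prove that $A$ lies in $\cT^n$, respectively $\cH^n$, if and only if it has $n-2$ positive and two negative eigenvalues and $G=A^{-1}$ satisfies
\begin{align}
G_{jj}&=-r_j^2,\qquad G_{j,j+1}=r_jr_{j+1} &&\text{for all } j, \label{band}\\
G_{ij}&>r_ir_j &&\text{for all } i\notin\{j-1,j,j+1\}, \label{strict}
\end{align}
with a positive vector $r$, respectively with $r=0$. Here indices are taken modulo $n$. All such $G$ are obtained, up to diagonal scaling, by an explicit formula from a matrix of order $n-2$ with a single positive eigenvalue (Theorem \ref{thm:class}).

This leads to a stronger form of the structure theorem (Theorem \ref{thm:main}). Its hypothesis is weaker, because an exceptional matrix has at most $n$ zero supports of cardinality $n-2$, and equality forces the cyclic pattern (Theorem \ref{thm:cycle}). Its conclusion needs no condition on multipliers, because for odd $n$ every face $F_{\bf u}$ containing an exceptional matrix is a ray (Theorem \ref{thm:rigid}). It answers the first two questions in the negative. The other two are answered in Section \ref{sec:manifolds}. Both manifolds are diffeomorphic to Euclidean spaces (Theorem \ref{thm:cell}). Apart from positive semi-definite matrices of rank 1, the extremal matrices on the boundary of $\cT^n$ are exactly the elements of $\cH^n$, and there are none on the boundary of $\cH^n$ (Theorem \ref{thm:boundary}). Finally, in Section \ref{sec:circulant} we prove \cite[Conjecture 7.13]{Hil17}, which had been verified for $n\leq8$.

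Copositive matrices whose inverse is nonnegative with zero diagonal occur already in the work of Johnson and Reams \cite{JR} on generalizations of the Horn matrix. Our use of the inverse is guided by pseudo-Riemannian geometry. For $r=0$, conditions \eqref{band},\eqref{strict} describe the Gram matrix of a light-like polygon in the Einstein universe, an object studied in \cite{TW},\cite{Moriani}. Lemma \ref{lem:inertia}(i) is the computation behind the positive triples of \cite{LTW}, and the normalization in Section \ref{sec:inverse} is the standard passage to a Minkowski chart. No results from that theory are needed. The elementary facts on quadratic forms which we use are proved in the appendix.

\subsection{Further notations}

Indices of vectors in $\R^n$ are taken modulo $n$. For $n\geq3$ put
\[ I_j=\{1,\dots,n\}\setminus\{j,j+1\},\qquad I_j'=\{1,\dots,n\}\setminus\{j-1,j,j+1\}. \]
In \cite{Hil17} these sets carry the label $j+2$. We write $e_1,\dots,e_n$ for the standard basis, $\R^I$ for the span of the $e_i$ with $i\in I$, and $u_I$, $A_I$ for the subvector and the principal submatrix indexed by $I$. Inequalities between vectors are meant entry by entry.

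The number of negative eigenvalues of a symmetric matrix $A$ is denoted by $\nu(A)$. We say that $A$ has {\it signature} $(k,l)$ if it is non-singular with $k$ positive and $l$ negative eigenvalues. A non-zero matrix $A\in\cC^n$ is {\it extremal} if $\R_+A$ is a face of $\cC^n$, and {\it exposed} if this ray is the intersection of $\cC^n$ with a supporting hyperplane. Exposed matrices are extremal. The letter $D$ always stands for a diagonal matrix with positive diagonal.

\begin{definition}
Let $n\geq5$ and let $A\in\cC^n$ be exceptional with zeros $u^1,\dots,u^n$ such that $\Supp u^j=I_j$. We write $A\in\cT^n$ if each zero of $A$ is a multiple of some $u^j$, and $A\in\cH^n$ if not.
\end{definition}

Both sets are preserved by the maps $A\mapsto DAD$ and by cyclic shifts of the indices.

\section{Zeros with supports of cardinality $n-2$}

In this section we show that $n$ zero supports of cardinality $n-2$ determine the signature of an exceptional matrix and are necessarily arranged in a cycle. We first recall two known facts.

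\begin{lemma}[{\cite[p.~200]{Baumert}, \cite[Lemma 2.4]{DDGH}}]\label{lem:zero}
If $u$ is a zero of $A\in\cC^n$, then $Au\geq0$ and $A_{\Supp u}\succeq0$. In particular, $Au$ vanishes on $\Supp u$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 4.3]{Hil14}}]\label{lem:rank1}
If $w\in\R^n$ is orthogonal to all zeros of $A\in\cC^n$, then $A-\varepsilon ww^T\in\cC^n$ for some $\varepsilon>0$.
\end{lemma}

\begin{lemma}\label{lem:two}
Let $A\in\cC^n$ be exceptional.
\begin{itemize}
\item[(i)] If $A$ has zeros $u,v$ with $u^TAv\neq0$, then $\nu(A)\geq2$.
\item[(ii)] If $A$ is extremal, then its zeros span $\R^n$, and $\nu(A)\geq2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:zero} we have $c=u^TAv>0$ and $N=c^{-1}A(uv^T+vu^T)A\in\cN^n$. The form $A$ has signature $(1,1)$ on the span of $u,v$. If $\nu(A)\leq1$, it is therefore nonnegative on the $A$-orthogonal complement $L$ of this plane. The matrix $A-N$ annihilates $u$ and $v$ and agrees with $A$ on $L$. Hence $A-N\succeq0$, which is impossible for an exceptional matrix.

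(ii) If $w\neq0$ were orthogonal to all zeros, then $A$ would be a positive multiple of $ww^T$ by Lemma \ref{lem:rank1}. Thus the zeros span $\R^n$. Since $A\neq0$, part (i) applies.
\end{proof}

\begin{lemma}\label{lem:nonsing}
Let $A\in\cS^n$ satisfy $\nu(A)\geq2$. Suppose that for every index $i$ there is a set $I\not\ni i$ of cardinality $n-2$ with $A_I\succeq0$. Then $A$ has signature $(n-2,2)$.
\end{lemma}

\begin{proof}
Clearly $\nu(A)=2$. Let $Ax=0$. For each of the sets $I$ the form $A$ is nonnegative on $\R^I+\R x$, so this space has dimension $n-2$ and $x\in\R^I$. It follows that $x=0$.
\end{proof}

For $n\geq5$ the next lemma follows from \cite[Theorem 2.9 and Lemma 5.11]{Hil17}. We give a direct proof, since we need the orders 3 and 4 as well.

\begin{lemma}\label{lem:cop}
Let $n\geq3$ and $A\in\cS^n$. Suppose that for every $j$ we have $A_{I_j}\succeq0$, and that there is a vector $u^j\geq0$ with support $I_j$ such that
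\begin{equation}\label{Au}
Au^j=a_je_j+b_je_{j+1},\qquad a_j,b_j>0.
\end{equation}
Then $A$ is copositive, and the support of each of its zeros lies in some $I_j$. If $n\geq5$, then $A$ is exceptional.
\end{lemma}

\begin{proof}
Let $x\geq0$, and suppose first that $x_j=0$ for some $j$. Put $\alpha=x_{j+1}/u^{j-1}_{j+1}$ and $\beta=x_{j-1}/u^j_{j-1}$. Then $y=x-\alpha u^{j-1}-\beta u^j$ lies in $\R^{I_j'}$, and \eqref{Au} gives
\[ x^TAx=y^TAy+2\alpha\beta\, b_ju^{j-1}_{j+1}\geq0. \]
Equality requires $\alpha\beta=0$, that is, $x\in\R^{I_j}$ or $x\in\R^{I_{j-1}}$. If $x>0$, write $x=x'+tu^1$, where $t>0$ and $x'\geq0$ has a vanishing entry. Then $x^TAx=(x')^TAx'+2t(a_1x_1+b_1x_2)>0$.

Let $n\geq5$ and suppose $A=P+N$ with $P\in\cS_+^n$, $N\in\cN^n$. From $(u^j)^TAu^j=0$ we get $N_{I_j}=0$ for all $j$. Any two indices lie in a common set $I_j$, so $N=0$. But then $Au^j=0$, contrary to \eqref{Au}.
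\end{proof}

\begin{theorem}\label{thm:cycle}
Let $n\geq5$ and let $A\in\cC^n$ be exceptional. Then at most $n$ sets of cardinality $n-2$ are supports of zeros of $A$. If there are $n$ such sets, then $A$ has signature $(n-2,2)$, and after a permutation of the indices the sets are $I_1,\dots,I_n$. In any such numbering, every zero $u^j$ with support $I_j$ satisfies \eqref{Au}.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the graph on $\{1,\dots,n\}$ whose edges are the complements of the zero supports of cardinality $n-2$. Assume that it has at least $n$ edges, and for each edge $J$ choose any zero $u^J$ whose support is the complement of $J$.

No vertex lies on all edges, so $\sum_Ju^J>0$. This vector is not a zero, by Lemma \ref{lem:zero}. Hence Lemma \ref{lem:two}(i) gives $\nu(A)\geq2$. In particular, no zero of $A$ has more than $n-2$ positive entries. For distinct edges $J,K$ the vector $u^J+u^K$ is therefore not a zero, and
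\begin{equation}\label{pairs}
(u^J)^TAu^K>0\qquad\text{for } J\neq K.
\end{equation}

Suppose that three edges meet at a vertex $i$. By \eqref{pairs} and Lemma \ref{lem:inertia}(i), the form $A$ is negative definite on a plane in the hyperplane $x_i=0$. But it is nonnegative on a subspace of codimension 1 in this hyperplane, by Lemma \ref{lem:zero}. This contradiction shows that all degrees are at most 2. Hence $\Gamma$ has exactly $n$ edges and is a disjoint union of cycles covering all vertices. By Lemma \ref{lem:nonsing} the signature of $A$ is $(n-2,2)$.

Put $z^J=Au^J\in\R^J$. If $J=\{i,k\}$ and $K$ is the other edge at $k$, then \eqref{pairs} reads $z^J_iu^K_i>0$. Thus $z^J$ is positive on $J$.

It remains to prove that $\Gamma$ is connected. Let $S$ be the vertex set of one of its cycles, and let $G=A^{-1}$. Since $(z^J)^TGz^K=(u^J)^TAu^K$, Lemma \ref{lem:inertia}(i), applied to three edges in $S$, gives $\nu(G_S)\geq2$. By Lemma \ref{lem:inertia}(ii) the matrix $G_S$ has no further eigenvalue $\leq0$, so its signature is $(|S|-2,2)$. Put $B=(G_S)^{-1}$. For every edge $J\subset S$ we have $Bu^J_S=z^J_S$, and two applications of Lemma \ref{lem:inertia}(iii) give $G_J\preceq0$ and then $B_{S\setminus J}\succeq0$. Hence $B$ is copositive by Lemma \ref{lem:cop}.

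Suppose that some edge $K$ is disjoint from $S$. Define $y\in\R^S$ by $y_S=Bu^K_S$, and put $w=z^K-y$. Then $w\neq0$ and $(Gw)_S=0$. As $G_S$ is non-singular and $\nu(G_S)=\nu(G)$, the form $G$ is positive definite on the $G$-orthogonal complement of $\R^S$. Therefore
\[ 0=(z^K)^TGz^K=(u^K_S)^TBu^K_S+w^TGw>0, \]
a contradiction. Thus $\Gamma$ is a single cycle.
\end{proof}

\section{Parametrization of the inverse}\label{sec:inverse}

In this section we describe all matrices in $\cT^n\cup\cH^n$. From now on $n\geq5$.

\begin{lemma}\label{lem:band}
Let $A\in\cT^n\cup\cH^n$. Then $G=A^{-1}$ satisfies \eqref{band} with $r>0$ or with $r=0$, and $G_{j,j+2}+r_jr_{j+2}>0$ for all $j$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:cycle} we have $u^j=G(a_je_j+b_je_{j+1})$. Hence $G_{\{j,j+1\}}$ has the positive kernel vector $(a_j,b_j)^T$, and it is negative semi-definite by Lemma \ref{lem:inertia}(iii). With $r_j=\sqrt{-G_{jj}}$ this gives \eqref{band} and $a_jr_j=b_jr_{j+1}$. So the $r_j$ are all positive or all zero. Finally,
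\[ 0<u^j_{j+2}=a_jG_{j,j+2}+b_jr_{j+1}r_{j+2}=a_j(G_{j,j+2}+r_jr_{j+2}). \qedhere \]
\end{proof}

\begin{definition}\label{def:adm}
Let $r\in\R^n$ be positive or zero, with $r_n=r_1$. Put $\ell_1=r_1$ and $\ell_s=r_s+r_{s+1}$ for $s=2,\dots,n-2$. The pair $(Q,r)$ is {\it admissible} if $Q\in\cN^{n-2}$ has signature $(1,n-3)$ and diagonal entries $Q_{ss}=\ell_s^2$. For such a pair we define $G=G(Q,r)\in\cS^n$ by $G_{11}=G_{nn}=-r_1^2$, $G_{1n}=r_1^2$, and
\begin{equation}\label{formula}
\begin{aligned}
G_{ij}&=\frac12\Big(\sum_{s,t=i}^{j-1}Q_{st}-r_i^2-r_j^2\Big), && 2\leq i\leq j\leq n-1,\\
G_{1j}&=r_1r_2+\sum_{t=2}^{j-1}Q_{1t},\quad G_{jn}=r_{n-1}r_n+\sum_{t=j}^{n-2}Q_{1t}, && 2\leq j\leq n-1.
\end{aligned}
\end{equation}
\end{definition}

The matrices $Q$ occurring here are parameterized by positive definite matrices and positive scalars in Lemma \ref{lem:cells}.

Call $G\in\cS^n$ {\it normalized} if $G(e_1+e_n)=\sigma(e_2+\dots+e_{n-1})$ for some $\sigma>0$. Put $f^1=-e_1$ and $f^s=e_{s+1}-e_s$ for $s=2,\dots,n-2$, and let $Q_G\in\cS^{n-2}$ be the matrix with entries $-(f^s)^TGf^t$. Thus $(Q_G)_{11}=-G_{11}$, and for $s,t\geq2$
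\begin{equation}\label{QG}
(Q_G)_{1t}=G_{1,t+1}-G_{1t},\qquad (Q_G)_{st}=G_{s,t+1}+G_{s+1,t}-G_{st}-G_{s+1,t+1}.
\end{equation}

\begin{lemma}\label{lem:reduce}
A normalized matrix $G$ has signature $(n-2,2)$ if and only if $Q_G$ has signature $(1,n-3)$.
\end{lemma}

\begin{proof}
Let $z=e_1+e_n$. The vectors $z,e_2,f^1,\dots,f^{n-2}$ form a basis, and $z^TGz=z^TGf^s=0$, $z^TGe_2=\sigma$. By adding multiples of $z$ we can make the $f^s$ orthogonal to $e_2$ with respect to $G$, without changing their mutual products. So $G$ is congruent to the direct sum of $-Q_G$ and $\left(\begin{smallmatrix}0&\sigma\\ \sigma&G_{22}\end{smallmatrix}\right)$, and the latter block has signature $(1,1)$.
\end{proof}

\begin{lemma}\label{lem:forward}
Let $A\in\cT^n\cup\cH^n$ be such that $G=A^{-1}$ is normalized, and let $r$ be as in Lemma \ref{lem:band}. Then $(Q_G,r)$ is admissible and $G=G(Q_G,r)$.
\end{lemma}

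\begin{proof}
Write $Q=Q_G$. The normalization gives $G_{11}=-G_{1n}=G_{nn}$, so $r_n=r_1$. From \eqref{band} and \eqref{QG} we obtain $Q_{ss}=\ell_s^2$ and
\[ Q_{s,s+1}+\ell_s\ell_{s+1}=G_{s,s+2}+r_sr_{s+2},\qquad s=1,\dots,n-3. \]
The right-hand side is positive by Lemma \ref{lem:band}, and $Q$ has signature $(1,n-3)$ by Theorem \ref{thm:cycle} and Lemma \ref{lem:reduce}. Lemma \ref{lem:lorentz} now shows that $Q\in\cN^{n-2}$. Hence $(Q,r)$ is admissible.

For $2\leq i\leq j\leq n-1$ we have $e_j-e_i=\sum_{s=i}^{j-1}f^s$. Evaluating the form $G$ on this vector gives the first line of \eqref{formula}. The formula for $G_{1j}$ follows by summing the first relation in \eqref{QG}. That for $G_{jn}$ follows from it, because $G_{1j}+G_{jn}=G_{1,n-1}+r_{n-1}r_n$ by the normalization.
\end{proof}

\begin{lemma}\label{lem:backward}
Let $(Q,r)$ be admissible and $G=G(Q,r)$. Then $G$ is normalized, $Q_G=Q$, the signature of $G$ is $(n-2,2)$, and $G$ satisfies \eqref{band} and \eqref{strict}.
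\end{lemma}

\begin{proof}
Lemma \ref{lem:lorentz} gives $Q_{st}>\ell_s\ell_t$ for $s\neq t$. Relations \eqref{band} are read off from the definition, and $G$ is normalized with $\sigma=r_1r_2+r_{n-1}r_n+\sum_{t=2}^{n-2}Q_{1t}>0$. Inserting \eqref{formula} into \eqref{QG} yields $Q_G=Q$, so the signature is given by Lemma \ref{lem:reduce}.

For $2\leq i$ and $i+2\leq j\leq n-1$ we have
\[ \sum_{s,t=i}^{j-1}Q_{st}>\Big(\sum_{s=i}^{j-1}\ell_s\Big)^2\geq(r_i+r_j)^2, \]
whence $G_{ij}>r_ir_j$. Moreover, $G_{1j}\geq Q_{1,j-1}>r_1r_j$ for $3\leq j\leq n-1$, and $G_{jn}\geq Q_{1j}>r_jr_n$ for $2\leq j\leq n-2$. This proves \eqref{strict}.
\end{proof}

For a matrix $G$ satisfying \eqref{band} we put
\[ z^j=\frac{e_j}{r_j}+\frac{e_{j+1}}{r_{j+1}}\quad\text{if } r>0,\qquad z^j=e_j+e_{j+1}\quad\text{if } r=0. \]
In both cases $Gz^j\in\R^{I_j}$.

\begin{theorem}\label{thm:class}
Let $n\geq5$ and $A\in\cS^n$. The following are equivalent:
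\begin{itemize}
\item[(i)] $A\in\cT^n\cup\cH^n$;
\item[(ii)] $A=(DG(Q,r)D)^{-1}$ for some $D$ and some admissible pair $(Q,r)$;
\item[(iii)] $A$ has signature $(n-2,2)$, and $G=A^{-1}$ satisfies \eqref{band} and \eqref{strict} with $r>0$ or $r=0$;
\item[(iv)] $A$ has signature $(n-2,2)$, $G=A^{-1}$ satisfies \eqref{band} with $r>0$ or $r=0$, and $Gz^j$ is positive on $I_j$ for all $j$.
\end{itemize}
Every admissible pair and every $D$ occur in (ii). Moreover, under these conditions:
\begin{itemize}
\item[(a)] if $r>0$, then $A\in\cT^n$, and its zeros are the positive multiples of the vectors $Gz^j$;
\item[(b)] if $r=0$, then $A\in\cH^n$, and its zeros are the non-zero vectors $\alpha Ge_j+\beta Ge_{j+1}$ with $\alpha,\beta\geq0$. Its minimal zeros are the positive multiples of the columns $Ge_j$, and $\Supp Ge_j=I_j'$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii): With the notation of \eqref{Au}, let $D=\diag(b_n^{-1},u^n_2,\dots,u^n_{n-1},a_n^{-1})$. Then $(DAD)^{-1}(e_1+e_n)=D^{-1}u^n=e_2+\dots+e_{n-1}$, and Lemma \ref{lem:forward} applies to $DAD$.

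(ii) $\Rightarrow$ (iii) follows from Lemma \ref{lem:backward}, since \eqref{band} and \eqref{strict} are preserved when $(G,r)$ is replaced by $(DGD,Dr)$. The same lemma shows that every $G(Q,r)$ is invertible.

(iii) $\Rightarrow$ (iv): The off-diagonal entries of $G$ are nonnegative, and every $i\in I_j$ lies in $I_j'$ or in $I_{j+1}'$.

(iv) $\Rightarrow$ (i): By \eqref{band} we have $G_{\{j,j+1\}}\preceq0$, so $A_{I_j}\succeq0$ by Lemma \ref{lem:inertia}(iii). Now apply Lemma \ref{lem:cop} with $u^j=Gz^j$.

That lemma also shows that every zero $x$ lies in some $\R^{I_j}$. Since $A_{I_j}\succeq0$, the nonnegative vector $y=Ax$ vanishes on $I_j$. So $x=Gy$ with $y=\alpha e_j+\beta e_{j+1}$ and $\alpha,\beta\geq0$. If $r>0$, then $x_j=0$ forces $y$ to be a multiple of $z^j$, which proves (a). If $r=0$, then $Ge_j\geq0$ has support $I_j'$ by (iii), and $Gy$ is a zero for each such $y\neq0$. Its support is $I_j$ when $\alpha\beta>0$. This proves (b).
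\end{proof}

For example, take $r=0$ and let all off-diagonal entries of $Q$ equal 1. Then \eqref{formula} becomes $G_{ij}=\binom{j-i}{2}$, $G_{1j}=j-2$, $G_{jn}=n-1-j$, and the inverse of this integer matrix lies in $\cH^n$.

\section{Structure of the faces $F_{\bf u}$}

In this section we settle the question of extremality. The idea is to follow the number of negative eigenvalues along a pencil of matrices with common zeros.

\begin{theorem}\label{thm:rigid}
Let $A\in\cT^n\cup\cH^n$ have zeros $u^1,\dots,u^n$ with $\Supp u^j=I_j$. If $n$ is odd, then these zeros are linearly independent. Whenever they are linearly independent, every $X\in\cS^n$ with
\begin{equation}\label{system}
(Xu^j)_i=0\qquad\text{for all } i\in I_j,\ j=1,\dots,n,
\end{equation}
is a multiple of $A$. In this case $F_{\bf u}=\R_+A$, and $A$ is exposed.
\end{theorem}

\begin{proof}
Let $U$ be the matrix with columns $u^j$. By \eqref{Au},
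\begin{equation}\label{det}
\det(AU)=\prod_{j}a_j-(-1)^n\prod_jb_j,
\end{equation}
which proves the first claim. Assume now that $U$ is invertible.

Let $X$ satisfy \eqref{system}, and write $Xu^j=\lambda_ja_je_j+\mu_jb_je_{j+1}$. The number $c_j=(u^j)^TAu^{j+1}=a_ju^{j+1}_j=b_{j+1}u^j_{j+2}$ is positive. We have $(u^{j+1})^TXu^j=\lambda_jc_j$ and $(u^j)^TXu^{j+1}=\mu_{j+1}c_j$. Hence
\begin{equation}\label{Xu}
Xu^j=\mu_{j+1}a_je_j+\mu_jb_je_{j+1},\qquad j=1,\dots,n.
\end{equation}
After subtracting a multiple of $A$ from $X$ we may assume $\min_j\mu_j=0$. It suffices to show that all $\mu_j$ vanish. Suppose instead that $\mu_l>0$ for some $l$.

For $t>0$, relation \eqref{Xu} gives $\det((X+tA)U)=\det(AU)\prod_j(\mu_j+t)\neq0$. The signature of $X+tA$ is thus independent of $t>0$, and letting $t\to\infty$ we find
\begin{equation}\label{pencil}
\nu(X+tA)=2\qquad\text{for all } t>0.
\end{equation}

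Next, \eqref{Xu} implies
\begin{equation}\label{positive}
\begin{aligned}
(u^i)^TXu^l&\geq\mu_lb_lu^i_{l+1}>0&&\text{for } i\notin\{l,l+1\},\\
(u^i)^TXu^{l-1}&\geq\mu_la_{l-1}u^i_{l-1}>0&&\text{for } i\notin\{l-2,l-1\}.
\end{aligned}
\end{equation}
As $n\geq5$, the vectors $u^{l-1},u^l,u^{l+2}$ have positive mutual products with respect to $X$, while the form $X$ vanishes on each of them. By Lemma \ref{lem:inertia}(i), $X$ is negative definite on some plane. Let $x^1,x^2$ be a basis of it.

Inequalities \eqref{positive} also show that $Xu^i\neq0$ for every $i$. Choose $k$ with $\mu_k=0$. By \eqref{Xu}, both $Xu^{k-1}$ and $Xu^k$ are then positive multiples of $e_k$. So for some $\tau>0$ the vector $y=u^k-\tau u^{k-1}$ satisfies
\[ Xy=0,\qquad y^TAy=-2\tau c_{k-1}<0. \]
Consider the Gram matrix of $x^1,x^2,t^{-1/2}y$ with respect to $X+tA$. As $t\downarrow0$, it tends to the direct sum of $((x^i)^TXx^j)_{i,j=1,2}$ and $y^TAy$, which is negative definite. Hence $\nu(X+tA)\geq3$ for small $t>0$, contradicting \eqref{pencil}.

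By Lemma \ref{lem:zero} every $X\in F_{\bf u}$ satisfies \eqref{system}, so $F_{\bf u}=\R_+A$. This face is exposed by the functional $X\mapsto\sum_j(u^j)^TXu^j$.
\end{proof}

We can now state the strengthened form of \cite[Theorem 5.12]{Hil17}.

\begin{theorem}\label{thm:main}
Let $n\geq5$, and let $A\in\cC^n$ be an exceptional matrix having $n$ zeros with distinct supports of cardinality $n-2$. Then $A$ has signature $(n-2,2)$, and after a permutation of the indices either
\begin{itemize}
\item[(i.a)] $A$ has minimal circulant zero support set;
\item[(i.b)] $A^{-1}=DG(Q,r)D$ for an admissible pair with $r>0$;
\item[(i.c)] $A$ is exposed, hence extremal, if $n$ is odd, and is not extremal if $n$ is even;
\end{itemize}
or
\begin{itemize}
\item[(ii.a)] $A$ has non-minimal circulant zero support set;
\item[(ii.b)] $A^{-1}=DG(Q,0)D$ for an admissible pair $(Q,0)$;
\item[(ii.c)] the minimal zeros of $A$ are the positive multiples of the columns of $A^{-1}$, and their supports are $I_1',\dots,I_n'$;
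\item[(ii.d)] $A$ is exposed.
\end{itemize}
Conversely, all matrices given by (i.b) or (ii.b) satisfy the hypothesis.
\end{theorem}

\begin{proof}
By Theorems \ref{thm:cycle} and \ref{thm:class} only (i.c) and (ii.d) remain to be shown. For odd $n$, (i.c) follows from Theorem \ref{thm:rigid}. For even $n$ take $u^j=A^{-1}z^j$. Then \eqref{det} vanishes, so the zeros of $A$ do not span $\R^n$, and $A$ is not extremal by Lemma \ref{lem:two}(ii). For (ii.d) take the zeros $u^j=A^{-1}(2e_j+e_{j+1})$. They are linearly independent by \eqref{det}, and Theorem \ref{thm:rigid} applies.
\end{proof}

As a consequence we obtain a characterization of $\cT^n$ in which no cyclic structure is mentioned.

\begin{corollary}\label{cor:large}
Let $n\geq5$, and consider the exceptional extremal matrices in $\cC^n$ all of whose zeros have at least $n-2$ positive entries. For even $n$ there are none. For odd $n$ they are exactly the elements of $\cT^n$, up to a permutation of the indices.
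\end{corollary}

\begin{proof}
Let $A$ be such a matrix. By Lemmas \ref{lem:zero} and \ref{lem:two}(ii) its zeros span $\R^n$ and have exactly $n-2$ positive entries. They are thus all minimal, and a minimal zero is determined by its support up to a factor \cite[Lemma 3.7]{Hil14}. So there are at least $n$ distinct supports, and Theorem \ref{thm:main} applies. The second alternative is ruled out by (ii.c), and $n$ is odd by (i.c). The converse follows from (i.c) as well.
\end{proof}

\section{The manifolds $\cT^n$ and $\cH^n$}\label{sec:manifolds}

In this section we pass from the local description in \cite[Theorems 6.1 and 6.3]{Hil17} to a global one, and then examine the closures $\overline{\cT^n}$ and $\overline{\cH^n}$.

\begin{theorem}\label{thm:cell}
For every $n\geq5$ the manifold $\cT^n$ is diffeomorphic to $\R^{n(n-1)/2}$, and $\cH^n$ is diffeomorphic to $\R^{n(n-3)/2}$.
\end{theorem}

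\begin{proof}
Let $A\in\cT^n\cup\cH^n$ and $G=A^{-1}$, and define $z^n$ from $G$ as in Section \ref{sec:inverse}. For $i\in\{1,2,n\}$ prescribe $D_{ii}=\sqrt{-G_{ii}}$ if $A\in\cT^n$, and $D_{ii}=1$ if $A\in\cH^n$. Then $D^{-1}GD^{-1}$ is normalized if and only if $Gz^n=\sigma D(e_2+\dots+e_{n-1})$ with $\sigma>0$. Since $Gz^n$ is a zero with support $I_n$, there is exactly one choice of the remaining entries of $D$ for which this holds.

By Lemmas \ref{lem:forward} and \ref{lem:backward} and Theorem \ref{thm:class}, the map $(D,Q,r)\mapsto(DG(Q,r)D)^{-1}$ is therefore a bijection onto $\cT^n$ from the triples with $r>0$ and $r_1=r_2=r_n=1$. It is also a bijection onto $\cH^n$ from the triples with $r=0$ and $D_{11}=D_{22}=D_{nn}=1$. Both bijections and their inverses are given by smooth formulas.

In the first case the free parameters are $2n-3$ positive numbers, namely the $D_{ii}$ and $r_3,\dots,r_{n-1}$, together with the matrix $(Q_{st}/\ell_s\ell_t)$, which has unit diagonal. In the second case they are $n-3$ positive numbers together with the matrix $Q$, which has zero diagonal. In either case the matrix ranges over a copy of $\R^{(n-2)(n-3)/2}$, by Lemma \ref{lem:cells}. Adding the dimensions completes the proof.
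\end{proof}

\begin{lemma}\label{lem:closure}
A non-singular matrix $A\in\cS^n$ lies in $\overline{\cT^n}$ if and only if it has signature $(n-2,2)$ and, for some $r\geq0$, its inverse $G$ satisfies \eqref{band} and $G_{ij}\geq r_ir_j$ for all $i\in I_j'$ and all $j$. In particular, $\cH^n\subset\overline{\cT^n}$.
\end{lemma}

\begin{proof}
Necessity follows by passing to the limit in Theorem \ref{thm:class}(iii). Conversely, replace each $r_j$ by $r_j+\varepsilon$, redefine the entries in \eqref{band} accordingly, and choose the other entries so that each difference $G_{ij}-r_ir_j$ grows by $\varepsilon$. For small $\varepsilon>0$ the signature is unchanged, so the new matrix is the inverse of an element of $\cT^n$.
\end{proof}

\begin{theorem}\label{thm:boundary}
Let $n\geq5$. Apart from positive semi-definite matrices of rank 1, the extremal matrices in $\overline{\cT^n}\setminus\cT^n$ are exactly the elements of $\cH^n$, and $\overline{\cH^n}\setminus\cH^n$ contains no extremal matrices. Matrices of rank 1 occur in both boundaries.
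\end{theorem}

\begin{proof}
The elements of $\cH^n$ are extremal and lie in $\overline{\cT^n}\setminus\cT^n$. Conversely, let $A\in\overline{\cT^n}$ be extremal and not of rank 1. We have $A_{I_j}\succeq0$ for all $j$ by continuity, so $A$ is not a multiple of $e_ie_k^T+e_ke_i^T$ with $i\neq k$. Every element of $\cS_+^n+\cN^n$ is a nonnegative combination of such matrices and positive semi-definite matrices of rank 1. Hence $A$ is exceptional. By Lemmas \ref{lem:two}(ii) and \ref{lem:nonsing} it is non-singular. Let $G$ and $r$ be as in Lemma \ref{lem:closure}.

If $r>0$, then the off-diagonal entries of $G$ are positive, and $A\in\cT^n$ by Theorem \ref{thm:class}(iv).

If $r=0$, then $G_{ij}+G_{i,j+1}>0$ for all $i\in I_j$. Otherwise the form $G$ would vanish on $\R^{\{i,j,j+1\}}$, contrary to Lemma \ref{lem:inertia}(ii). So $A\in\cH^n$ by Theorem \ref{thm:class}(iv).

In the remaining case $r\neq0$, and after a cyclic shift $r_n=0$. Put $w_j=(-1)^jr_j$ for $j=1,\dots,n$. For small $\varepsilon>0$ the matrix $G+\varepsilon ww^T$ satisfies the conditions of Lemma \ref{lem:closure} with the vector $\sqrt{1-\varepsilon}\,r$. Its inverse
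\[ A-\frac{\varepsilon}{1+\varepsilon w^TAw}\,(Aw)(Aw)^T \]
is therefore copositive. This contradicts the extremality of $A$.

We have shown that $A\in\cT^n\cup\cH^n$. If $A\in\overline{\cH^n}$, then $G$ has zero diagonal, so $A\in\cH^n$. Finally, every $A\in\cT^n\cup\cH^n$ has $A_{11}>0$, because $e_1$ is not among the zeros listed in Theorem \ref{thm:class}. As $D\to e_1e_1^T$, the matrices $DAD$ tend to $A_{11}e_1e_1^T$.
\end{proof}

\section{Circulant matrices}\label{sec:circulant}

In this section we apply the classification to a problem on polynomials. Let $n\geq5$ and $m=\lceil n/2\rceil-2$, and let $0<\zeta_1<\dots<\zeta_m\leq\pi$ satisfy
\begin{equation}\label{parity}
(-1)^{j-1}\sin\frac{n\zeta_j}{2}>0,\qquad j=1,\dots,m.
\end{equation}
Put $q(x)=\prod_{j=1}^m(x^2-2x\cos\zeta_j+1)$. Let $p=q$ for odd $n$ and $p=(x+1)q$ for even $n$, so that $\deg p=n-3$. In \cite[Section 7.2]{Hil17} the description of circulant matrices with circulant zero support set is reduced to deciding when $p$ has positive coefficients. The following theorem is \cite[Conjecture 7.13]{Hil17}, where \eqref{parity} is expressed through the fractional parts of $n\zeta_j/4\pi$.

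\begin{theorem}\label{thm:conj}
Under assumption \eqref{parity}, all coefficients of $p$ are positive if and only if $\frac{(2j+2)\pi}{n}<\zeta_j<\frac{(2j+4)\pi}{n}$ for $j=1,\dots,m$.
\end{theorem}

\begin{proof}
Put $\theta_k=2\pi k/n$. By \eqref{parity} we have $\theta_{k_j}<\zeta_j<\theta_{k_j+1}$ for integers $0\leq k_1<\dots<k_m\leq m+1$ with $k_j\equiv j-1$ modulo 2. The numbers $k_j-(j-1)$ are non-decreasing and equal to 0 or 2. So there is $\kappa\in\{1,\dots,m+1\}$ such that $k_j=j-1$ for $j<\kappa$ and $k_j=j+1$ for $j\geq\kappa$. We must show that the coefficients of $p$ are positive if and only if $\kappa=1$.

Let $R(\theta)=e^{-im\theta}q(e^{i\theta})=\prod_j2(\cos\theta-\cos\zeta_j)$. For $0\leq k\leq n/2$ put
\[ \gamma_k=\frac{(-1)^kR(\theta_k)}{2\cos(\theta_k/2)}\quad(n\text{ odd}),\qquad\gamma_k=(-1)^kR(\theta_k)\quad(n\text{ even}), \]
and let $\gamma_{n-k}=\gamma_k$. In the range $0\leq k\leq n/2$, the number of angles $\zeta_j$ below $\theta_k$ is $k$ for $k<\kappa$, $k-1$ for $k=\kappa$, and $k-2$ for $k>\kappa$. Hence $\gamma_\kappa=\gamma_{n-\kappa}<0$, and all other $\gamma_k$ are positive. Let $G$ be the symmetric circulant matrix with entries
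\[ G_{j,j+l}=g_l=\frac1n\sum_{k=0}^{n-1}\gamma_k\cos l\theta_k. \]
Its eigenvalues are the $\gamma_k$. As $\kappa<n/2$, it has signature $(n-2,2)$.

The polynomial $g(x)=\sum_{l=0}^{n-1}g_lx^l$ takes the value $\gamma_k$ at $e^{i\theta_k}$. Comparing values at the $n$-th roots of unity and the coefficients of $x^n$, we get
\[ (1+x)g(x)=x^2p(x)+g_1(x^n-1). \]
Thus $g_0=-g_1$, and the coefficients of $p$ are $g_{l-1}+g_l$, $l=2,\dots,n-1$. For odd $n$, setting $x=-1$ gives $2g_1=p(-1)\geq0$. For even $n$ the same comparison gives $g(x)=x^2q(x)$, so $g_1=0$. In both cases $G$ satisfies \eqref{band} with $r_j=\sqrt{g_1}$. By the equivalence of (iii) and (iv) in Theorem \ref{thm:class}, the coefficients of $p$ are positive if and only if $g_l>g_1$ for $2\leq l\leq n-2$. In terms of $d_l=g_l-g_0$ this condition reads
\begin{equation}\label{dl}
d_l>d_1,\qquad l=2,\dots,n-2.
\end{equation}
Note that $d_1\geq0$. With $\psi(k)=\sin^2(\pi k/n)$ we have
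\[ d_l=c\,\psi(\kappa l)-\sum_kc_k\psi(kl),\qquad c=-\frac{4\gamma_\kappa}{n}>0,\quad c_k=\frac{2\gamma_k}{n}>0, \]
where here and below $k$ runs over the non-empty set $\{1,\dots,n-1\}\setminus\{\kappa,n-\kappa\}$.

Let $\kappa=1$ and $2\leq l\leq n-2$. Lemma \ref{lem:sine} gives
\[ \psi(1)d_l-\psi(l)d_1=\sum_kc_k\big(\psi(k)\psi(l)-\psi(1)\psi(kl)\big)>0. \]
Since $\psi(l)\geq\psi(1)$, we obtain \eqref{dl}.

Let $\kappa\geq2$. If $\gcd(\kappa,n)>1$, take $l=n/\gcd(\kappa,n)$. Then $\psi(\kappa l)=0$, so $d_l\leq0\leq d_1$. Otherwise take $l\in\{1,\dots,n-1\}$ with $\kappa l\equiv1$ modulo $n$. Lemma \ref{lem:sine}, applied to the integers $kl$ and $\kappa$, gives
\[ \psi(1)d_1-\psi(\kappa)d_l=\sum_kc_k\big(\psi(kl)\psi(\kappa)-\psi(1)\psi(k)\big)\geq0, \]
and again $d_l\leq d_1$. In both cases $2\leq l\leq n-2$, so \eqref{dl} fails.
\end{proof}

\begin{remark}
The condition on the Floquet multipliers in \cite[Theorem 5.12]{Hil17} can fail, so Theorem \ref{thm:rigid} could not have been obtained by verifying it. Let $n\geq7$ be odd, and choose angles in the intervals of Theorem \ref{thm:conj} with $\zeta_1=5\pi/n$ and $\zeta_m<\pi$. Then $g_1>0$ and $G^{-1}\in\cT^n$. The associated recurrence has constant coefficients and characteristic polynomial $p$, so $e^{in\zeta_1}=-1$ is a multiplier. Circulant matrices are treated by a separate argument in \cite[Appendix B]{Hil17}.
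\end{remark}

\section{Conclusions}

We have determined, in every order, the exceptional copositive matrices with the largest possible number of zero supports of cardinality $n-2$. Up to permutation and scaling they are the inverses of the matrices \eqref{formula}. For a fixed cyclic order they form two cells $\cT^n$ and $\cH^n$, the second lying in the boundary of the first. All of them are exposed, except for the elements of $\cT^n$ with $n$ even, which are not extremal.

We leave two problems open:
\begin{itemize}
\item Which positive semi-definite matrices of rank 1 lie in $\overline{\cT^n}$ and in $\overline{\cH^n}$?
\item Can the exceptional extremal matrices with at least one, but fewer than $n$, zero supports of cardinality $n-2$ be parameterized in a similar way?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AHD} A.~Afonin, R.~Hildebrand, and P.J.C.~Dickinson. The extreme rays of the $6\times6$ copositive cone. {\it J. Global Optim.}, 79:153--190, 2021.

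\bibitem{Baumert} L.D.~Baumert. Extreme copositive quadratic forms. {\it Pacific J. Math.}, 19:197--204, 1966.

\bibitem{Diananda} P.H.~Diananda. On non-negative forms in real variables some or all of which are non-negative. {\it Proc. Cambridge Philos. Soc.}, 58:17--25, 1962.

\bibitem{DDGH} P.J.C.~Dickinson, M.~D\"ur, L.~Gijben, and R.~Hildebrand. Irreducible elements of the copositive cone. {\it Linear Algebra Appl.}, 439:1605--1626, 2013.

\bibitem{HallNewman} M.~Hall and M.~Newman. Copositive and completely positive quadratic forms. {\it Proc. Cambridge Philos. Soc.}, 59:329--339, 1963.

\bibitem{Hil12} R.~Hildebrand. The extreme rays of the $5\times5$ copositive cone. {\it Linear Algebra Appl.}, 437:1538--1547, 2012.

\bibitem{Hil14} R.~Hildebrand. Minimal zeros of copositive matrices. {\it Linear Algebra Appl.}, 459:154--174, 2014.

\bibitem{Hil17} R.~Hildebrand. Copositive matrices with circulant zero support set. {\it Linear Algebra Appl.}, 514:1--46, 2017. Statements are numbered as in arXiv:1603.05111.

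\bibitem{JR} C.R.~Johnson and R.~Reams. Constructing copositive matrices from interior matrices. {\it Electron. J. Linear Algebra}, 17:9--20, 2008.

\bibitem{KT} O.I.~Kostyukova and T.V.~Tchemisova. Refined estimates on the dimensions of maximal faces of completely positive cones. arXiv:2603.09633, 2026.

\bibitem{LTW} F.~Labourie, J.~Toulisse, and M.~Wolf. Plateau problems for maximal surfaces in pseudo-hyperbolic spaces. arXiv:2006.12190, 2020.

\bibitem{Moriani} A.~Moriani. Polygonal surfaces in pseudo-hyperbolic spaces. arXiv:2402.13197, 2024.

\bibitem{TW} A.~Tamburelli and M.~Wolf. Planar minimal surfaces with polynomial growth in the $\mathrm{Sp}(4,\R)$-symmetric space. arXiv:2002.07295, 2020.

\end{thebibliography}

\appendix

\section{Auxiliary results}

The facts below are classical or elementary. We include their proofs for completeness.

\begin{lemma}\label{lem:inertia}
Let $n\geq3$ and $X\in\cS^n$.
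\begin{itemize}
\item[(i)] If $x^1,x^2,x^3$ satisfy $(x^i)^TXx^i=0$ and $(x^i)^TXx^j>0$ for $i\neq j$, then $X$ is negative definite on a plane in their span.
\item[(ii)] Let $X$ have signature $(n-2,2)$. A subspace on which $X$ is nonnegative has dimension at most $n-2$, and one on which $X$ is nonpositive has dimension at most 2.
\item[(iii)] Let $X$ have signature $(n-2,2)$, let $J$ be a set of two indices, and let $I$ be its complement. Then $X_I\succeq0$ if and only if $(X^{-1})_J\preceq0$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i) the Gram matrix has zero trace and positive determinant, hence signature $(1,2)$. In (ii) a larger subspace would contain a non-zero vector from the span of the negative, respectively positive, eigenvectors.

For (iii), the spaces $L=\R^I$ and $L'=X^{-1}\R^J$ are orthogonal with respect to $X$, and the restriction of $X$ to $L'$ has matrix $(X^{-1})_J$. Suppose $X$ is nonnegative on $L$ and $x^TXx>0$ for some $x\in L'$. Then $x\notin L$, and $X$ is nonnegative on $L+\R x$, contrary to (ii). The converse is proved in the same way, with $L,L'$ exchanged and the signs reversed.
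\end{proof}

The next lemma is a form of the reversed Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:lorentz}
Let $Q\in\cS^m$ have signature $(1,m-1)$ and diagonal entries $\ell_s^2$, where $\ell_s\geq0$. If $Q_{s,s+1}\geq-\ell_s\ell_{s+1}$ for $s=1,\dots,m-1$, then $Q_{st}>\ell_s\ell_t$ for all $s\neq t$.
\end{lemma}

\begin{proof}
Write $Q_{st}=\tau_s\tau_t-x_s^Tx_t$, where the vectors $(\tau_s,x_s)$ form a basis of $\R\times\R^{m-1}$. Then $|\tau_s|$ is the Euclidean norm of $(\ell_s,x_s)$, and so $\tau_s\neq0$. For $s\neq t$ let $\epsilon$ be the sign of $\tau_s\tau_t$. The Cauchy--Schwarz inequality for $(\ell_s,x_s)$ and $(\ell_t,\epsilon x_t)$ gives $\epsilon Q_{st}\geq\ell_s\ell_t$. Equality would make $(\tau_s,x_s)$ and $(\tau_t,x_t)$ proportional, so the inequality is strict. The hypothesis now excludes $\epsilon=-1$ for $t=s+1$. Hence all $\tau_s$ have the same sign, and $\epsilon=1$ for all pairs.
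\end{proof}

\begin{lemma}\label{lem:cells}
Let $m\geq3$ and $\delta\in\{0,1\}$. The set of matrices $Q\in\cN^m$ with signature $(1,m-1)$ and all diagonal entries equal to $\delta$ is diffeomorphic to $\R^{m(m-1)/2}$.
\end{lemma}

\begin{proof}
Let $\delta=1$. Taking the Schur complement of $Q_{11}$ shows that
\[ Q=\begin{pmatrix}1&c^T\\c&cc^T-P\end{pmatrix},\qquad c_s=\sqrt{1+P_{ss}}, \]
for a unique positive definite $P\in\cS^{m-1}$. Every such $P$ occurs, because $c_sc_t>|P_{st}|$.

Let $\delta=0$. By Lemma \ref{lem:lorentz} the numbers $c_s=Q_{1s}$, $s=2,\dots,m$, are positive. Divide row and column $s$ by $c_s$, and call the result $\tilde Q$. In the basis $e_1,e_2,e_3-e_2,\dots,e_m-e_2$, the argument of Lemma \ref{lem:reduce} shows that $\tilde Q$ has signature $(1,m-1)$ if and only if the matrix
\[ P=\tfrac12\big(\tilde Q_{2s}+\tilde Q_{2t}-\tilde Q_{st}\big)_{s,t=3,\dots,m} \]
is positive definite. Conversely, a positive definite $P$ determines the nonnegative entries $\tilde Q_{2s}=P_{ss}$ and $\tilde Q_{st}=P_{ss}+P_{tt}-2P_{st}$. So the set is parameterized by $m-1$ positive numbers and a positive definite matrix of order $m-2$.

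In both cases the claim follows by taking logarithms of the positive numbers and of $P$.
\end{proof}

\begin{lemma}\label{lem:sine}
Let $n\geq5$ and $\psi(k)=\sin^2(\pi k/n)$. Then $\psi(1)\psi(kl)\leq\psi(k)\psi(l)$ for all integers $k,l$. The inequality is strict if neither $k$ nor $l$ is congruent to $0$ or $\pm1$ modulo $n$.
\end{lemma}

\begin{proof}
As $\psi$ is even and $n$-periodic, we may assume $0\leq k,l\leq n/2$. Equality holds if $k\leq1$ or $l\leq1$, so let $k,l\geq2$. Put $y(t)=\min(\frac\pi ne^t,\frac\pi2)$ and $\phi(t)=\log\sin y(t)$. The derivative $\phi'(t)=y(t)\cot y(t)$ is non-increasing, and it is strictly decreasing near $t=0$. Therefore $\phi(0)+\phi(\log k+\log l)<\phi(\log k)+\phi(\log l)$. Since $|\sin(\pi kl/n)|\leq\sin y(\log kl)$, the claim follows.
\end{proof}

\end{document}
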